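\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat{w}_{T,\tau}}
\DeclareMathOperator{\dist}{dist}

\title{Tight Overfitting Rates for Multi-Pass Stochastic Gradient Descent\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case population risk of multi-pass stochastic gradient descent (SGD) in stochastic convex optimization, for every step size $\eta$ and any number of epochs beyond the first. After $T$ steps on $n$ examples, the excess risk is $\Theta(\min\{\eta\sqrt T+1/(\eta T)+\eta T/n,\,1\})$. The first two terms of the lower bound are due to Vansover-Hager, Koren and Livni (2025). The third, which dominates after $n$ epochs, was not known to be necessary over a bounded domain even for full-batch gradient descent, where Burla and Livni (2026) obtained $\sqrt{\eta T/n^{3/2}}$ in its place. We close this gap as well, in dimension $O(n^3\log n)$. We then show that with $\eta=1/\sqrt n$, the iterate can have constant excess risk only $\sqrt n$ steps into the second epoch. Finally, for smooth losses we prove that the classical $\eta T/n$ bound is \emph{not} tight: for $\eta\le1/\sqrt n$, the rate of multi-shuffle SGD and of gradient descent is $\Theta(\min\{1/(\eta T)+1/\sqrt n+\eta T/n^{3/2},\,1\})$.
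\end{abstract}

\section{Introduction}

A single pass of stochastic gradient descent (SGD) over $n$ examples learns any convex Lipschitz problem on a bounded domain at the optimal rate $1/\sqrt n$ \citep{ny83}. The proof of this fact needs a fresh example at every step. It therefore says nothing about \emph{multi-pass SGD}, which goes over the same training set many times and is the version commonly run in practice.

\citet{vkl25} showed that reusing examples can be costly. With step size $\eta$ and $T=nK$ steps, where $2\le K\le n^2$, they proved a lower bound of $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$ on the excess population risk. Using the stability bounds of \citet{bfgt20}, they also gave the upper bound
\begin{equation}\label{eq:upper}
O\Big(\eta\sqrt T+\frac1{\eta T}+\frac{\eta T}{n}\Big).
\end{equation}
The two agree for up to $n$ epochs, after which the last term of \eqref{eq:upper} overtakes the first. These two terms have different meanings. The term $\eta\sqrt T$ is a discretization error, which disappears if the step size is reduced while the training time $\eta T$ is held fixed. The term $\eta T/n$ is the price of the training time itself. It is also the term that remains in the bound of \citet{hrs16} for smooth losses. This leads to the question we study:
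\begin{quote}
\emph{Over a bounded domain, does long training really make SGD overfit at the rate $\eta T/n$ that stability arguments allow?}
\end{quote}
For full-batch gradient descent (GD) the question was raised by \citet{livni24}, in both the non-smooth and the smooth case. The strongest result we know of is the lower bound $\Omega(\sqrt{\eta T/n^{3/2}})$ of \citet{bl26} for non-smooth GD. They leave open both the remaining gap and the smooth case.

We find that the answer depends on smoothness. For non-smooth losses every term of \eqref{eq:upper} is necessary, and training time $\eta T=n$ suffices for constant excess risk, however small the step size. For smooth losses and $\eta\le1/\sqrt n$, multi-shuffle SGD and GD need training time of order $n^{3/2}$ to overfit to this degree.

\subsection{Our contributions}

All our results concern convex Lipschitz losses over a bounded domain.

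\begin{itemize}
\item We prove a lower bound matching \eqref{eq:upper} for every $\eta>0$ and every $K\ge2$ (Theorem~\ref{thm:main}). It holds with probability $1-1/n$, simultaneously for all sequences of permutations and all suffix averages. The dimension is $O(n^3\log n)$. In dimension $O(n)$, we remove the restriction $K\le n^2$ from the theorem of \citet{vkl25} and add to it the term $\sqrt{\eta T/n^{3/2}}$.

\item We show that $s\le\sqrt n$ steps into the second epoch, the iterate can already have excess risk $\Omega(\eta s)$ (Theorem~\ref{thm:onset}). For $\eta=1/\sqrt n$, the number of extra steps needed for constant risk thus drops from a full epoch to order $\sqrt n$, which is optimal.

\item We prove the $\Omega(\eta T/n)$ bound for GD and for with-replacement SGD. We also prove an $\Omega(1/(\lambda n))$ bound for empirical risk minimization (ERM) with $\lambda$-strongly convex losses, for all $1/n\le\lambda\le1$ (Theorem~\ref{thm:erm}). This answers two questions of \citet{bl26}, in polynomial dimension.

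\item For smooth losses and $\eta\le1/\sqrt n$, we replace the term $\eta T/n$ of \citet{hrs16} by $1/\sqrt n+\eta T/n^{3/2}$, and give a matching lower bound in dimension $O(n)$ (Theorems~\ref{thm:smooth-upper} and~\ref{thm:smooth-lower}). In this range of step sizes, this settles the smooth case left open by \citet{vkl25} for multi-shuffle SGD, and by \citet{livni24} for GD.
\end{itemize}

\subsection{Discussion and open questions}

In the construction of \citet{bl26}, each example pushes on its own coordinate of an encoding of the sample. The encoding must fit in the unit ball, so each coordinate has size $1/\sqrt n$, and one example changes the empirical risk by only $n^{-3/2}$. Our smooth upper bound shows that a limitation of this kind holds for every smooth loss. Our non-smooth construction escapes it by giving the $n$ examples gradients of constant norm whose \emph{sum} also has constant norm. Each of these gradients depends strongly on the entire sample, which smoothness would forbid.

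\paragraph{Open questions.}
We leave three problems unresolved.
\begin{itemize}
\item Is the term $\eta T/n$ attained in dimension $O(n)$? In that dimension we only obtain $\sqrt{\eta T/n^{3/2}}$.
\item Our smooth upper bound uses fresh randomness in each epoch. Does it hold for single-shuffle SGD?
\item What is the rate between step $n+\sqrt n$ and the end of the second epoch, and does it depend on the shuffling scheme?
\end{itemize}

\subsection{Additional related work}

\paragraph{Lower bounds in stochastic convex optimization.}
\citet{ssss10} showed that ERM can fail in this model, and \citet{feldman16} showed that linear dimension suffices for failure. Most of our constructions use a version of Feldman's function to penalize the point reached by the algorithm. The $\eta\sqrt T$ lower bound for GD is due to \citet{akl21}, and its dimension was reduced by \citet{ssk24} and \citet{livni24}. We borrow from these works the idea of writing the sample into the iterate, and from \citet{vkl25} the idea of spending the first epoch doing so. Our smooth lower bound adapts the link function of \citet{bl26}, which turns such an encoding into a bad codeword. Theorem~\ref{thm:onset} exploits the large training error that can survive a single pass, a phenomenon found by \citet{klms22}.

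\paragraph{Algorithmic stability.}
The bounds of \citet{hrs16} and \citet{bfgt20} control uniform stability \citep{be02}. Lower bounds on uniform stability do not imply lower bounds on risk. Risk lower bounds of order $\eta T/n$ are known for unconstrained smooth problems \citep{ztz23,nkk23}, but there the iterates and the loss values are unbounded. Our smooth upper bound tracks the on-average model stability of \citet{ly20} and combines it with the Efron--Stein decomposition \citep{es81}.

\section{Problem Setup}

\paragraph{Stochastic Convex Optimization (SCO).}
A problem consists of a compact convex set $W\subset\R^d$ that contains $0$ and has diameter at most $D$, a distribution $\mathcal Z$ on a set $Z$, and a loss $f:\R^d\times Z\to\R$. The loss is convex in its first argument, with subgradients of norm at most $G$ on $W$. For a sample $S=(z_1,\dots,z_n)\sim\mathcal Z^n$, let
\[
F(w)=\E_{z\sim\mathcal Z}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i),
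\]
and let $w^\star$ and $w_S^\star$ be minimizers of these functions over $W$. The loss is $\beta$-smooth if each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz on $\R^d$. In all our lower bounds $W$ is the Euclidean unit ball, $Z$ is finite, and the hidden constants are absolute.

\paragraph{Multi-pass SGD.}
Given a first-order oracle $O_z(w)\in\partial f(w,z)$ and a suffix length $\tau\in[T]$, SGD computes
\[
w_1=0,\qquad w_{t+1}=\Pi_W\big[w_t-\eta\,O_{z_{i_t}}(w_t)\big],\qquad \wh=\frac1\tau\sum_{t=T-\tau+1}^{T}w_t .
\]
In multi-pass SGD, $T=nK$ and each of the $K$ consecutive blocks of $n$ indices $i_t$, called an epoch, is a permutation of $[n]$. The \emph{single-shuffle} variant repeats one uniformly random permutation. The \emph{multi-shuffle} variant draws an independent one for each epoch.

\paragraph{With-replacement SGD and GD.}
With-replacement SGD draws the $i_t$ independently and uniformly from $[n]$. GD uses $\frac1n\sum_iO_{z_i}(w_t)$ in place of $O_{z_{i_t}}(w_t)$.

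\section{Population Risk Bounds}

\subsection{Lower bound for multi-pass SGD}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge24$, $K\ge2$, $T=nK$ and $\eta>0$. There is a convex $3$-Lipschitz problem in dimension $O(n^3\log n)$ with the following property. With probability at least $1-1/n$ over $S$, for every first-order oracle, every sequence of permutations and every $\tau\in[T]$, multi-pass SGD satisfies
\[
F(\wh)-F(w^\star)=\Omega\Big(\min\Big\{\eta\sqrt T+\frac1{\eta T}+\frac{\eta T}{n},\,1\Big\}\Big).
\]
The same holds in dimension $O(n)$ with $\eta T/n$ replaced by $\sqrt{\eta T/n^{3/2}}$.
\end{theorem}

For example, the step size $\eta=n^{-3/2}$ gives the optimal rate $1/\sqrt n$ after $n$ epochs. After $n^{3/2}$ epochs the theorem gives constant excess risk, where the bound of \citet{vkl25} is $n^{-1/4}$. We outline the argument here and prove the theorem in Section~\ref{sec:proofs}.

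\begin{proof}[Proof sketch]
Let $A$ be the set of training points, and assign nearly orthogonal unit vectors $u_A$ to the possible values of $A$. If SGD can be made to travel a distance $r$ along $u_A$, then Feldman's function turns this into excess risk $\Omega(r)$.

\paragraph{Gradients that nearly cancel.}
We construct bounded vectors $q_{A,z}$, for $z\in A$, whose sum $-V_A$ is also bounded. They are chosen so that at the point $V_A$, the function $\max_{A'\ni z}\ip{q_{A',z}}{\cdot}$ selects $A'=A$ with margin $\Omega(1/n)$. An epoch of steps along these vectors moves the iterate by $\eta V_A$, so $K$ epochs move it by $\eta T/n$ times $V_A$. The margin pays for a comparable movement along $u_A$.

\paragraph{An oscillating lock.}
Within an epoch the iterate leaves the ray through $V_A$, and a wrong set $A'$ may then win the maximum. We show that it wins by $O(\eta)$ at most, in any order of the examples. To absorb this error, we add a block of coordinates on which SGD oscillates between $\pm\frac\eta2u_A$, as it does on the absolute value function. This gives the correct set a permanent advantage of order $\eta$.

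\paragraph{Putting it together.}
The first epoch records the sample, and the next step starts the oscillation. From then on SGD follows the vectors $q_{A,z}$. The lock alone also yields the term $\eta\sqrt T$, in linear dimension and for every $T$.
\end{proof}

\subsection{Lower bound at the start of the second pass}

The lock also shows that a small part of the second epoch is enough to overfit.

\begin{theorem}\label{thm:onset}
Let $n\ge24$, $0<\eta\le1/\sqrt n$, and let $1\le s\le\sqrt n$ be an integer. There is a convex $3$-Lipschitz problem in dimension $O(n\log n)$ on which single-shuffle and multi-shuffle SGD, with any first-order oracle, satisfy with probability at least $1/4$
\[
F(w_{n+s+1})-F(w^\star)=\Omega(\eta s).
\]
\end{theorem}

Faster growth is impossible, since $F(w_{n+s+1})\le F(w_{n+1})+G^2\eta s$. For $\eta=1/\sqrt n$, the iterate $w_{n+1}$ has expected excess risk $O(\log n/\sqrt n)$ \citep{sz13,lz24}. Hence order $\sqrt n$ additional steps are both necessary and sufficient to reach constant risk. The proof is in Section~\ref{sec:proofs}.

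\subsection{Lower bounds for with-replacement SGD, GD and ERM}

The vectors $q_{A,z}$ also give a problem whose empirical minimizer overfits. The proof is in Appendix~\ref{app:erm}.

\begin{theorem}\label{thm:erm}
There is an absolute constant $C$ such that the following hold for all $n\ge24$, with $4$-Lipschitz problems in dimension $O(n^3\log n)$.
\begin{enumerate}[(a)]
\item For every $1/n\le\lambda\le1$ there is a $\lambda$-strongly convex problem such that, with probability at least $1-1/n$, every $w\in W$ with $F_S(w)\le F_S(w^\star_S)+1/(C\lambda n^2)$ has $F(w)-F(w^\star)\ge1/(22\lambda n)$.
\item For every $T\ge Cn^2$ and $0<\eta\le1/(Cn)$ there is a convex problem on which GD and with-replacement SGD, with any oracle and any $\tau\in[T]$, satisfy $F(\wh)-F(w^\star)=\Omega(\min\{\eta T/n,1\})$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (a) matches the $O(1/(\lambda n))$ upper bound for ERM \citep{be02,ssss10}. The lower bound of \citet{bl26}, which holds in linear dimension, is $\Omega(1/(\lambda n^{3/2}))$. Outside the range of part (b), we have $\min\{\eta T/n,1\}=O(\eta\sqrt T)$, so the term $\eta T/n$ plays no role there.

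\subsection{Matching upper bounds}

For $G,D=O(1)$, $T=nK$ and $\tau=\Omega(T)$, the expected excess risk of single-shuffle, multi-shuffle and with-replacement SGD is at most \eqref{eq:upper} \citep[Theorems 3.3 and 3.4]{vkl25}. It is also at most $GD$. The first bound of Theorem~\ref{thm:main} is therefore tight for every $\eta$ and every $K\ge2$.

The averaged iterate of GD also satisfies \eqref{eq:upper} \citep{bfgt20}, and a lower bound of $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$ is known for it \citep{akl21,livni24}. Theorem~\ref{thm:erm}(b) supplies the missing term.

\section{Population Risk Bounds for Smooth Losses}

For smooth losses it is the upper bound that can be improved.

\begin{theorem}\label{thm:smooth-upper}
Let $f$ be convex, $G$-Lipschitz and $\beta$-smooth, and let $0<\eta\le1/\beta$, $T=nK$ and $\tau\in[T]$. Multi-shuffle SGD, with-replacement SGD and GD all satisfy
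\[
\E F(\wh)-F(w^\star)\le\frac{D^2}{2\eta\tau}+\frac T\tau\Big(3+\frac{2\beta\eta T}{n}\Big)\Big(\frac{\eta G^2}{2}+\frac{2GD}{\sqrt n}+\frac{\beta D^2\ln(en)}{n}\Big).
\]
For $G,D,\beta=O(1)$, $\eta\le1/\sqrt n$ and $\tau=\Omega(T)$, this is $O(1/(\eta T)+1/\sqrt n+\eta T/n^{3/2})$.
\end{theorem}

\begin{theorem}\label{thm:smooth-lower}
Let $n\ge24$, $T=nK$, $0<\eta\le1/\sqrt n$ and $\tau\in[T]$. For each of single-shuffle SGD, multi-shuffle SGD and GD, there is a convex, $2$-Lipschitz and $2$-smooth problem in dimension $O(n)$ on which
\[
\E F(\wh)-F(w^\star)=\Omega\Big(\min\Big\{\frac1{\eta T}+\frac1{\sqrt n}+\frac{\eta T}{n^{3/2}},\,1\Big\}\Big).
\]
\end{theorem}

With $\eta=1/\sqrt n$, the rate of multi-shuffle SGD after $K\le n$ epochs is thus $\Theta(1/\sqrt n+K/n)$, whereas uniform stability gives $O(K/\sqrt n)$. In particular, the algorithm remains minimax optimal for $\sqrt n$ epochs. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

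\begin{proof}[Proof sketch of Theorem~\ref{thm:smooth-upper}]
The usual proof that a smooth gradient step is non-expansive discards a negative term. Summed over all examples that could be replaced, this term is the total influence of the sample on the current gradient. Keeping it shows that, on average, the gradients have low Efron--Stein degree. A function of low degree has correlation only about $D/\sqrt n$ with the change that replacing a random example causes in the iterate. This correlation controls both the growth of instability and the generalization gap.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:onset}}\label{sec:proofs}

Unless stated otherwise, $\mathcal Z$ is uniform on $Z=[N]$ for some $N\ge2n$. Each construction fixes a family $\cA$ of subsets of $[N]$ and unit vectors $u_A\in\R^{d_1}$, $A\in\cA$, such that
\begin{equation}\label{eq:code}
|\ip{u_A}{u_{A'}}|\le\tfrac1{32}\qquad\text{for }A\ne A'.
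\end{equation}
By Hoeffding's inequality, normalized random sign vectors achieve this with $d_1=O(\log|\cA|)$. We first prove three lemmas.

\subsection{From movement to risk}

Write $w=(\bar w,y)$ with $y\in\R^{d_1}$.

\begin{definition}\label{def:driver}
A convex loss $h$ is an \emph{$(r,\zeta)$-driver} for an algorithm on a sample $S$ if $A=\{z_1,\dots,z_n\}$ belongs to $\cA$ and:
\begin{enumerate}[(i)]
\item in every run on $h$ and $S$, we have $y_t=a_tu_A$ with $0\le a_t\le r$ for all $t\in[T]$, and every suffix average of $a_1,\dots,a_T$ is at least $r/8$;
\item $|h((\bar w,y),z)-h((\bar w,0),z)|\le\zeta$ for all $\bar w$, all $z$ and all $\|y\|\le r$.
\end{enumerate}
\end{definition}

For $r>0$ we use the following version of Feldman's function:
\[
\phi(y,z)=\dist(y,C_z),\qquad C_z=\{y:\ \ip{u_{A'}}{y}\le r/16\text{ for all }A'\in\cA\text{ with }z\notin A'\}.
\]
It is convex and $1$-Lipschitz, and $\phi(0,z)=0$. The function $\phi^2/2$ is convex, $1$-smooth, and $1$-Lipschitz on the unit ball.

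\begin{lemma}\label{lem:driver}
Let $h$ be an $(r,\zeta)$-driver on $S$, and let $\tau\in[T]$. Then $F(\wh)-F(w^\star)\ge r/32-\zeta$ for the loss $f=h+\phi$, and $F(\wh)-F(w^\star)\ge r^2/1024-\zeta$ for the loss $f=h+\phi^2/2$.
\end{lemma}

\begin{proof}
If $z\in A$ and $0\le a\le r$, then $au_A$ is interior to $C_z$ by \eqref{eq:code}. By induction, the added term never contributes to a subgradient, so every run on $f$ is a run on $h$. Thus $\wh=(\bar w,au_A)$ with $r/8\le a\le r$. A fresh example lies outside $A$ with probability at least $1/2$, and in that case $\phi(au_A,z)\ge r/16$. Both claims follow from (ii), since $(\bar w,0)\in W$ and so $F(w^\star)\le F((\bar w,0))$.
\end{proof}

\subsection{The lock}

The next lemma takes the place of the sample-dependent oracle of \citet{livni24}. That oracle must return exact subgradients. Here the prescribed direction may lose to its competitors by up to $\eta/16$.

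\begin{lemma}\label{lem:lock}
Let $n_0\in[n]$ and $\eta>0$. Let $b$ and $b_{A,z}$, for $A\in\cA$ and $z\in[N]$, be vectors in the unit ball of $\R^{d'}$, and put $\mathcal G_z=\{b\}\cup\{b_{A,z}:A\in\cA\}$. There is a convex $2$-Lipschitz loss $h((p,x,\xi),z)$ on $\R^2\times\R^{d_1}\times\R^{d'}$, which is a maximum of affine functions with $\xi$-gradients in $\mathcal G_z$, with the following property.

Let $\bar z_1,\bar z_2,\ldots\in[N]$ satisfy $A:=\{\bar z_1,\dots,\bar z_{n_0}\}\in\cA$. Put $b_t=b$ for $t\le n_0+1$, and $b_t=b_{A,\bar z_t}$ for $t\ge n_0+2$. Then there are points $(p_t,x_t)$ of norm at most $\eta$, with $(p_1,x_1)=0$, such that whenever
\begin{equation}\label{eq:tol}
\ip{b'-b_t}{\xi}\le\eta/16\qquad\text{for all }b'\in\mathcal G_{\bar z_t},
\end{equation}
the function $h(\cdot,\bar z_t)$ is differentiable at $(p_t,x_t,\xi)$, and a gradient step of size $\eta$ maps this point to $(p_{t+1},x_{t+1},\xi-\eta b_t)$.
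\end{lemma}

\begin{proof}
Let $\iota(z)=(1,(n+1)^z)\in\R^2$. A sum of $n_0$ such vectors has the form $(n_0,k)$, and the digits of $k$ in base $n+1$ determine the set $A_k$ of points that were summed. Let $\mathcal K$ be the set of such $k$ with $A_k\in\cA$. For $k\in\mathcal K$ define the affine function
\[
\ell_k(P)=2kP(2)-k^2+M\,(P(1)-n_0),\qquad P\in\R^2 .
\]
Choose $M$ so large that $\ell_k(P)<-\ip{\iota(z)}{P}$ for all $k$, all $z$, and all sums $P$ of fewer than $n_0$ vectors $\iota(\cdot)$. This is possible because there are finitely many cases, each with $P(1)<n_0$.

Write $P=p/(\eta\delta)$ for a small $\delta>0$, and let $h$ be the maximum of the following pieces:
\begin{align*}
\text{record:}\quad&-\eta\delta^2\ip{\iota(z)}{P}+\ip b\xi,\\
\text{trigger:}\quad&\eta\delta^2\ell_k(P)+\tfrac12\ip{u_{A_k}}{x}+\ip b\xi &&(k\in\mathcal K),\\
\text{lock:}\quad&\pm\ip{u_{A'}}{x}-\eta/8+\ip{b_{A',z}}{\xi} &&(A'\in\cA).
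\end{align*}
Let $k$ be the code of $\bar z_1,\dots,\bar z_{n_0}$. For $t\le n_0+1$, set $P_t=\sum_{j<t}\iota(\bar z_j)$ and $x_t=0$. For $t\ge n_0+2$, set $P_t=(n_0-M,-k)$ and $x_t=(-1)^{t-n_0-1}\frac\eta2u_A$. Let $p_t=\eta\delta P_t$.

Over all sequences, the points $P_t$ range over a finite set that does not depend on $\delta$. We can therefore take $\delta$ so small that $\|p_t\|\le\eta/2$, that all terms involving $P$ have absolute value at most $\eta/32$ on this set, and that their gradients in $p$ have norm at most $1$. Then $h$ is $2$-Lipschitz.

We now compare the pieces at $(p_t,x_t,\xi)$, after subtracting $\ip{b_t}{\xi}$ from each and using \eqref{eq:tol}.
\begin{itemize}
\item For $t\le n_0$, the record piece is at least $-\eta/32$. It exceeds every trigger by the choice of $M$, and every lock piece is at most $-\eta/16$.
\item For $t=n_0+1$, we have $\ell_{k'}(P_t)=k^2-(k-k')^2$. So trigger $k$ is positive and exceeds the other triggers, while the record and lock pieces are negative.
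\item For $t\ge n_0+2$, the lock piece of $A$ with the sign of $\ip{u_A}{x_t}$ equals $3\eta/8$. Every other lock piece is at most $\eta/64-\eta/8+\eta/16<0$. The record and trigger pieces are at most $\eta/32+\eta/4+\eta/16<3\eta/8$.
\end{itemize}
In each case the maximizing piece is unique, and its gradient gives the stated step.
\end{proof}

\subsection{Gradients that nearly cancel}

\begin{lemma}\label{lem:forces}
Let $n\ge24$ and $N=n^3$, and let $\cA$ consist of the $n$-element subsets of $[N]$. In dimension $O(n^3\log n)$ there are vectors $q$, $V_A$ and $q_{A,z}$, for $z\in A\in\cA$, with the following properties. Call $q$ and the vectors $q_{A',z}$ with $z\in A'\neq A$ the \emph{competitors} of $q_{A,z}$.
\begin{enumerate}[(a)]
\item $\|q\|\le3/n$, $\|V_A\|\le1$ and $\|q_{A,z}\|\le3$.
\item $\sum_{z\in A}q_{A,z}=-V_A$.
\item $\ip{q_{A,z}-q'}{V_A}\ge1/(24n)$ for every competitor $q'$ of $q_{A,z}$.
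\item $\sum_{z'\in A}|\ip{q'}{q_{A,z'}}|\le44$ if $q'$ is $q_{A,z}$ or one of its competitors.
\item For every $z\notin A$ there is $A'\ni z$ with $\ip{q_{A',z}}{V_A}\ge1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work in a space with an orthonormal basis $\{e_B:B\subseteq[N]\}$. For $0\le k\le n$ let $\alpha_k=1-\sqrt{k/n}$. Let $\omega_0=1$, and let $\omega_k=\alpha_{k-1}-\alpha_k\ge1/(2\sqrt{kn})$ for $k\ge1$. Put
\[
c_k=\sqrt{\omega_k\Big/\binom nk}\quad(0\le k\le n),\qquad \rho_k=\frac{\alpha_k}{n\binom{n-1}{k}}\quad(0\le k<n),
\]
and define
\[
v_A=\sum_{B\subseteq A}c_{|B|}\,e_B,\qquad
g_{A,z}=\sum_{B\subseteq A\setminus\{z\}}\rho_{|B|}\Big(\frac{e_B}{c_{|B|}}-\frac{e_{B\cup\{z\}}}{c_{|B|+1}}\Big).
\]
Up to sign, $g_{A,z}$ is a weighted sum of the marginal contributions of $z$ to a set function, as in the value of \citet{shapley53}.

\paragraph{Inner products with $v_A$.}
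We have $\|v_A\|^2=\sum_k\omega_k=2$ and $\ip{e_\emptyset}{v_A}=1$. If $A'\ne A$, the sets $B$ that contain a fixed element of $A\setminus A'$ do not contribute to $\ip{v_A}{v_{A'}}$. Hence
\begin{equation}\label{eq:sep}
0\le\ip{v_A}{v_{A'}}\le2-\sum_{k=1}^n\frac kn\,\omega_k=2-\frac1n\sum_{k=0}^{n-1}\alpha_k\le2-\int_0^1(1-\sqrt u)\,du=\frac53 .
\end{equation}
Also, $\ip{e_B/c_{|B|}}{v_A}$ is the indicator of $B\subseteq A$. This indicator does not change when an element of $A$ is added to $B$, so
\begin{equation}\label{eq:null}
\ip{g_{A',z}}{v_A}=0\qquad\text{for all }z\in A\cap A',\text{ including when }A'=A.
\end{equation}

\paragraph{The sum of the vectors $g_{A,z}$.}
For $B\subseteq A$ with $|B|=k\ge1$, the coefficient of $e_B$ in $\sum_{z\in A}g_{A,z}$ is
\[
\frac{(n-k)\rho_k-k\rho_{k-1}}{c_k}=\frac{\alpha_k-\alpha_{k-1}}{\binom nk c_k}=-c_k,
\]
where the term $(n-k)\rho_k$ is absent if $k=n$. The coefficient of $e_\emptyset$ is $n\rho_0=1$. Therefore
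\begin{equation}\label{eq:sum}
\sum_{z\in A}g_{A,z}=2e_\emptyset-v_A,\qquad\|2e_\emptyset-v_A\|^2=2 .
\end{equation}

\paragraph{Their norms.}
By orthonormality,
\[
\|g_{A,z}\|^2=\sum_{k=0}^{n-1}\frac{\alpha_k^2}{n(n-k)\,\omega_k}+\sum_{k=1}^{n}\frac{\alpha_{k-1}^2}{nk\,\omega_k}\le2+\frac2{\sqrt n}\sum_{k=1}^n\frac1{\sqrt k}\le6 .
\]
In the first sum we used $\alpha_k^2\le(n-k)/n$ and $\omega_k\ge1/(2n)$.

\paragraph{Their Gram matrix.}
We claim that for $z\in A\cap A'$, where $A'=A$ is allowed,
\begin{equation}\label{eq:row}
\sum_{z'\in A}|\ip{g_{A',z}}{g_{A,z'}}|\le32 .
\end{equation}
All the inner products are invariant under permutations of $[N]$. In particular, the products $\ip{g_{A,z}}{g_{A,z'}}$ with $z\ne z'$ have a common value, which is at most $2/(n(n-1))$ by \eqref{eq:sum}. Write $G_{A,I}=\sum_{z'\in I}g_{A,z'}$, and take $I=A\cap A'$ and $m=|I|\ge1$. Then
\[
\|G_{A,I}\|^2=\|G_{A',I}\|^2\le6m+2\le8m,\qquad\|G_{A,A\setminus I}\|\le\sqrt2+\sqrt{8m}\le\sqrt{18m}.
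\]
By symmetry, $\ip{g_{A',z}}{g_{A,z'}}$ is the same for all $z\in I$ and $z'\in A\setminus I$. So the terms of \eqref{eq:row} with $z'\notin I$ sum to $|\ip{G_{A',I}}{G_{A,A\setminus I}}|/m\le12$. The term $z'=z$ is at most $6$. The products with distinct $z,z'\in I$ are also all equal, so the remaining terms sum to at most $|\ip{G_{A',I}}{G_{A,I}}|/m+6\le14$. This proves \eqref{eq:row}.

\paragraph{Adding a margin.}
Let
\[
\tilde q=-\frac2n e_\emptyset,\qquad\tilde q_{A,z}=g_{A,z}+\tilde q+\frac{v_A}{2n},\qquad\tilde V_A=\frac{v_A}{2}.
\]
These vectors satisfy (b), by \eqref{eq:sum}. For $z\in A\cap A'$, \eqref{eq:null} gives
\[
\ip{\tilde q_{A',z}}{\tilde V_A}=-\frac1n+\frac{\ip{v_{A'}}{v_A}}{4n},\qquad\text{while}\qquad\ip{\tilde q}{\tilde V_A}=-\frac1n .
\]
By \eqref{eq:sep}, property (c) holds with margin $1/(12n)$.

Next, $\|\tilde q_{A,z}-g_{A,z}\|\le2/n$, so $\|\tilde q_{A,z}\|\le2.6$. By \eqref{eq:row}, the sum in (d) for $q'=\tilde q_{A',z}$ is at most $32+4\sqrt6+4/n\le43$. For $q'=\tilde q$ it is at most $6$.

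For (e), obtain $A'$ from $A$ by replacing one element with $z$. By \eqref{eq:null}, \eqref{eq:sum} and \eqref{eq:sep}, we have $\ip{g_{A',z}}{v_A}=\ip{2e_\emptyset-v_{A'}}{v_A}\ge1/3$. Hence $\ip{\tilde q_{A',z}}{\tilde V_A}\ge1/6-1/n\ge1/8$.

\paragraph{Reducing the dimension.}
There are $e^{O(n\log n)}$ vectors $e_\emptyset,\tilde q,\tilde V_A,\tilde q_{A,z}$, each of norm at most $3$. The lemma of \citet{jl84}, applied to their sums and differences, gives a linear map into dimension $O(n^2\cdot n\log n)$ that changes each of their inner products and squared norms by at most $1/(48n)$. Let $q,V_A,q_{A,z}$ be the images of $\tilde q,\tilde V_A,\tilde q_{A,z}$. Linearity preserves (b) exactly and gives $\|q\|\le3/n$. The bounds above leave room for the error in all the other claims.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give one problem for each term, truncated at $1$. The theorem follows by choosing the problem that corresponds to the largest term.

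\paragraph{The term $1/(\eta T)$.}
On $W=[-1,1]$ let $f(w,z)=-\kappa w$ with $\kappa=\min\{1,1/(2\eta T)\}$. All iterates are at most $1/2$, so the excess risk is at least $\kappa/2$. This holds for every algorithm considered in the paper.

\paragraph{The term $\eta\sqrt T$.}
Let $N=2n$ and let $\cA$ consist of all nonempty subsets of $[N]$, so that $d_1=O(n)$. Put $\bar\eta=\min\{\eta,1/\sqrt T\}$ and $\epsilon=1/(64\sqrt T)$. Apply Lemma~\ref{lem:lock} with step size $\bar\eta$, $n_0=n$, $\xi=y$, $b=0$ and $b_{A,z}=-\epsilon u_A$, to the sequence $\bar z_t=z_{i_t}$. Running SGD with step size $\eta$ on $(\bar\eta/\eta)h$ is the same as running it with step size $\bar\eta$ on $h$. We claim that
\begin{equation}\label{eq:drift}
y_t=a_tu_A,\qquad a_t=\bar\eta\epsilon\,(t-n-2)_+ .
\end{equation}
At these points the left side of \eqref{eq:tol} is at most $2\epsilon a_t\le2\bar\eta\epsilon^2T\le\bar\eta/16$. The iterate has norm at most $\bar\eta+1/64<1$, so no projection occurs. The claim follows by induction.

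Let $r=a_T\ge\bar\eta\epsilon T/4$. The sequence $a_t$ is nondecreasing and has mean $r(T-n-1)/(2T)\ge r/8$. Moreover, $h$ is $\epsilon$-Lipschitz in $y$, and $\epsilon\le1/64$. So $(\bar\eta/\eta)h$ is an $(r,r/64)$-driver on every sample. Lemma~\ref{lem:driver} gives a $3$-Lipschitz loss with excess risk at least $r/64=\Omega(\min\{\eta\sqrt T,1\})$.

\paragraph{The term $\eta T/n$.}
We may assume $K\ge n$, since otherwise $\eta T/n\le\eta\sqrt T$. Take $N$, $\cA$ and the vectors of Lemma~\ref{lem:forces}. With probability at least $1-1/n$ the examples are distinct, so that $A\in\cA$. Assume this event. Put $\bar\eta=\min\{\eta,1/K\}$, $\gamma=1/60$ and $\epsilon=\gamma/(7n)$. Apply Lemma~\ref{lem:lock} with step size $\bar\eta$, $n_0=n$, $\xi=(v,y)$, and
\[
b=(\gamma q,0),\qquad b_{A',z}=\begin{cases}(\gamma q_{A',z},\,-\epsilon u_{A'})&z\in A',\\ b&z\notin A'.\end{cases}
\]
We show by induction that SGD with step size $\bar\eta$ has $\xi_t=-\bar\eta\sum_{t'<t}b_{t'}$. It suffices to check that these points satisfy \eqref{eq:tol} and that no projection occurs. Note that their $y$-block is given by \eqref{eq:drift}.

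For $t\le n+1$ we have $y_t=0$ and $\|v_t\|\le3\bar\eta\gamma$. The left side of \eqref{eq:tol} is then at most $18\gamma^2\bar\eta\le\bar\eta/16$.

For $t\ge n+2$ let $j=t-n-2$. Steps $n+1,\dots,t-1$ form a number of full epochs followed by a partial one. Hence each $z'\in A$ is used $j/n+\theta_{z'}$ times in steps $n+2,\dots,t-1$, where $|\theta_{z'}|\le2$. By Lemma~\ref{lem:forces}(b),
\[
v_t=\bar\eta\gamma\Big(\frac jnV_A-(n+1)q-\sum_{z'\in A}\theta_{z'}\,q_{A,z'}\Big),\qquad y_t=\bar\eta\epsilon j\,u_A .
\]
Let $b'\in\mathcal G_{\bar z_t}$ be different from $b_t$. Its first block is $\gamma q'$ for a competitor $q'$ of $q_{A,\bar z_t}$. We bound the contributions of the three terms of $v_t$ by parts (c), (a) and (d) of Lemma~\ref{lem:forces}, in that order:
\[
\ip{b'-b_t}{\xi_t}\le\bar\eta\gamma^2\Big(-\frac{j}{24n^2}+24+176\Big)+2\bar\eta\epsilon^2j\le200\gamma^2\bar\eta\le\frac{\bar\eta}{16}.
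\]
The second inequality uses $2\epsilon^2=2\gamma^2/(49n^2)\le\gamma^2/(24n^2)$. Thus \eqref{eq:tol} holds. Moreover, $\|v_t\|\le\bar\eta\gamma(K+4+6n)\le8\gamma$, $\|y_t\|\le\gamma/7$ and $\|(p_t,x_t)\|\le1/24$. The iterate is therefore inside the unit ball, which completes the induction.

As in the previous case, $(\bar\eta/\eta)h$ is an $(r,r/64)$-driver, now with
\[
r=a_T\ge\frac{\bar\eta\epsilon T}{4}=\frac{\min\{\eta T/n,1\}}{1680}.
\]
Lemma~\ref{lem:driver} gives excess risk at least $r/64$. The total dimension is $O(n^3\log n)$.

\paragraph{The term $\sqrt{\eta T/n^{3/2}}$.}
If $\eta\ge n^{-3/2}$, this term is at most $\eta\sqrt T$. If $\eta T\le10^4\sqrt n$, it is $O(1/(\eta T))$. In the remaining case, Lemma~\ref{lem:smooth-driver} in Appendix~\ref{app:lower} gives a $1$-Lipschitz loss in dimension $O(n)$ that is an $(r,r^2/2048)$-driver with probability $1-1/n$, where $r\le1$ and $r^2=\Omega(\min\{\eta T/n^{3/2},1\})$. Lemma~\ref{lem:driver} again gives excess risk at least $r/64$.
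\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}]
Let $N=n^3$ and $n_0=\lceil n/2\rceil$, and let $\cA$ consist of the $n_0$-element subsets of $[N]$. Put
\[
\epsilon=\frac1{8\sqrt n},\qquad R=\eta\epsilon(n-n_0-1),\qquad\kappa=\frac1{100},\qquad r=\eta\kappa s .
\]
Then $\eta\sqrt n/24\le R\le\eta\sqrt n/16$ and $r\le R/4$. Take $h$ from Lemma~\ref{lem:lock} with $\xi=y$, $b=0$ and $b_{A,z}=-\epsilon u_A$. Add a block $y'\in\R^{d_1}$ and define $f=h+\kappa\psi_1+\frac\kappa8\psi_2$, where
\[
\psi_1=\Big(\max_{A'\ni z}\ip{u_{A'}}{y-y'}-\frac R4\Big)_+,\qquad
\psi_2=\Big(\max_{A'\not\ni z}\ip{u_{A'}}{y'}-\frac r{16}\Big)_+ .
\]
This loss is convex and $3$-Lipschitz.

Let $A$ be the set of the first $n_0$ examples processed. Assume that all $n$ examples are distinct, and that at least $s/4$ of the first $s$ steps of the second epoch use a point of $A$. For single-shuffle SGD the second condition always holds. For multi-shuffle SGD it has probability at least $1/3$, by Markov's inequality. So both conditions hold with probability at least $1/3-1/n\ge1/4$.

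We show by induction that $y=au_A$ and $y'=a'u_A$ with $0\le a\le2R$ and $|a'|\le r$ throughout the run. At such points \eqref{eq:tol} holds, since $4\epsilon R\le\eta/32$. Also $\eta+2R+r<1$, so no projection occurs.

\paragraph{The first epoch.}
During the first $n_0$ steps we have $y=y'=0$. During the remaining steps the current example is outside $A$. In both cases $\psi_1$ and $\psi_2$ vanish near the iterate, by \eqref{eq:code}. The epoch therefore ends with $a=R$ and $a'=0$.

\paragraph{The next $s$ steps.}
Suppose that each step of the second epoch so far has changed $a'$ by at most $\eta\kappa$, and $a$ by an amount in $[-\eta\kappa,\eta\epsilon]$. Then $|a'|\le r$ and $R-r\le a\le2R$, so $R/2\le a-a'\le3R$. There are two cases for the current example $z$.
\begin{itemize}
\item If $z\in A$, the only active piece of $\psi_1$ is $A'=A$, and $\psi_2$ vanishes nearby. The step adds $\eta\kappa$ to $a'$ and $\eta\epsilon-\eta\kappa$ to $a$.
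\item If $z\notin A$, then $\psi_1$ vanishes nearby, since $3R/32<R/4$. In $\psi_2$, only the zero piece and $A'=A$ can be active. The step adds $\eta\epsilon$ to $a$ and subtracts between $0$ and $\eta\kappa/8$ from $a'$.
\end{itemize}
This completes the induction. After $s$ steps we have $a'\ge r/4-r/8=r/8$.

\paragraph{The risk.}
Compare $w_{n+s+1}$ with the point obtained from it by setting $y'=0$. The function $h$ is the same at both points. For $z\notin A$, the function $\psi_1$ is zero at both, while $\psi_2$ drops from at least $r/16$ to $0$. For $z\in A$, which has probability at most $n^{-2}$, the loss changes by at most $\kappa r$. Hence
\[
F(w_{n+s+1})-F(w^\star)\ge\kappa r\Big(\frac{1-n^{-2}}{128}-\frac1{n^2}\Big)\ge\frac{\kappa^2\eta s}{200}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Amir et al.(2021)]{akl21} I.~Amir, T.~Koren and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
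\bibitem[Bassily et al.(2020)]{bfgt20} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem[Bousquet and Elisseeff(2002)]{be02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem[Burla and Livni(2026)]{bl26} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Efron and Stein(1981)]{es81} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9, 1981.
\bibitem[Feldman(2016)]{feldman16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Hardt et al.(2016)]{hrs16} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
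\bibitem[Johnson and Lindenstrauss(1984)]{jl84} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.
\bibitem[Koren et al.(2022)]{klms22} T.~Koren, R.~Livni, Y.~Mansour and U.~Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022.
\bibitem[Lei and Ying(2020)]{ly20} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem[Liu and Zhou(2024)]{lz24} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem[Livni(2024)]{livni24} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
\bibitem[Nemirovski and Yudin(1983)]{ny83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
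\bibitem[Nikolakakis et al.(2023)]{nkk23} K.~Nikolakakis, A.~Karbasi and D.~Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv preprint, 2023.
\bibitem[Owen(2014)]{owen14} A.~B.~Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 2, 2014.
\bibitem[Schliserman et al.(2024)]{ssk24} M.~Schliserman, U.~Sherman and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
\bibitem[Shalev-Shwartz et al.(2010)]{ssss10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem[Shamir and Zhang(2013)]{sz13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
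\bibitem[Shapley(1953)]{shapley53} L.~S.~Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 1953.
\bibitem[Vansover-Hager et al.(2025)]{vkl25} S.~Vansover-Hager, T.~Koren and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem[Zhang et al.(2023)]{ztz23} P.~Zhang, J.~Teng and J.~Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv preprint, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\paragraph{Part (a).}
With the vectors of Lemma~\ref{lem:forces}, let
\[
f(w,z)=\max_{A'\ni z}\ip{q_{A',z}}{w}+\frac\lambda2\|w\|^2,\qquad r=\frac1{\lambda n}\le1 .
\]
This loss is $\lambda$-strongly convex, and it is $4$-Lipschitz on $W$. With probability at least $1-1/n$ the examples form a set $A\in\cA$. By parts (c) and (b) of the lemma,
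\[
\partial F_S(rV_A)\ni\frac1n\sum_{z\in A}q_{A,z}+\lambda rV_A=0,
\]
so $w_S^\star=rV_A$. A fresh example lies in $A$ with probability $n^{-2}$. Parts (e) and (a) of the lemma then give
\[
F(w^\star_S)\ge r\Big(\frac{1-n^{-2}}{10}-\frac3{n^2}\Big)\ge\frac r{11}.
\]
Since $F(w^\star)\le F(0)=0$ and $F$ is $4$-Lipschitz, every $w\in W$ satisfies
\begin{equation}\label{eq:near}
\|w-w_S^\star\|\le r/88\quad\Longrightarrow\quad F(w)-F(w^\star)\ge r/22 .
\end{equation}
By strong convexity, the hypothesis holds whenever $F_S(w)-F_S(w^\star_S)\le\frac\lambda2(r/88)^2=1/(15488\,\lambda n^2)$.

\paragraph{Part (b).}
Let $c=10^{-3}$ and $C=c^{-3}$. If $c\eta T<1$, the one-dimensional problem from Section~\ref{sec:proofs} gives constant excess risk. Otherwise, use the loss above with $r=\min\{1,c\eta T/n\}$ and $\lambda=1/(nr)\in[1/n,1]$. Then $\eta\lambda T\ge1/c$ and $\eta n/r\le c^2$.

Fix a sample of distinct points. For both algorithms, the conditional mean of the step direction lies in $\partial F_S(w_t)$. Since $F_S$ is strongly convex and $0\in\partial F_S(w_S^\star)$,
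\[
\E\|w_{t+1}-w^\star_S\|^2\le(1-2\eta\lambda)\,\E\|w_t-w^\star_S\|^2+16\eta^2 .
\]
Hence $\E\|w_t-w^\star_S\|\le re^{-\eta\lambda(t-1)}+\sqrt{8\eta/\lambda}$. This bound decreases in $t$, so its average over any suffix is at most its average over $[T]$. It follows that
\[
\E\|\wh-w_S^\star\|\le\frac{2r}{\eta\lambda T}+\sqrt{8\eta nr}\le5cr .
\]
By Markov's inequality, $\wh$ satisfies the hypothesis of \eqref{eq:near} with probability at least $1-440c=0.56$. Including the draw of the sample, the probability is at least $0.56\,(1-1/n)\ge1/2$. \qed

\section{Proof of Theorem~\ref{thm:smooth-upper}}\label{app:upper}

For a function $X$ of the sample, let $X^{(j)}$ be its value when $z_j$ is replaced by an independent copy $z_j'$. A square-integrable vector-valued $X$ has an Efron--Stein decomposition $X=\sum_{I\subseteq[n]}X_I$ \citep{es81}. Components with different index sets are orthogonal, also across different functions, and averaging over $z_j$ removes exactly the components with $j\in I$. In particular, $\E\|X^{(j)}-X\|^2=2\sum_{I\ni j}\E\|X_I\|^2$. Define
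\[
\sigma_i(X)=\sum_{I\ni i}\frac{\E\|X_I\|^2}{|I|},\qquad\text{so that}\qquad\sum_{i=1}^n\sigma_i(X)=\E\|X-\E X\|^2 .
\]
These are the Shapley shares of the variance \citep{owen14}.

\begin{lemma}\label{lem:corr}
For square-integrable $X,Y$ and $i\in[n]$,
\[
\E\ip{Y}{X^{(i)}-X}\le\Big(\sigma_i(X)\cdot\frac12\sum_{j=1}^n\E\|Y^{(j)}-Y\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Averaging over $z'_i$ shows that the left side equals $-\sum_{I\ni i}\E\ip{Y_I}{X_I}$. Apply Cauchy--Schwarz with weights $|I|$, and use $\sum_I|I|\,\E\|Y_I\|^2=\frac12\sum_j\E\|Y^{(j)}-Y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth-upper}]
Until the last paragraph, the indices $i_t$ are fixed and expectations are over the examples only. Let $g_{t,i}=\nabla f(w_t,z_i)$ and $\Delta_t^j=w_t^{(j)}-w_t$, and set
\[
\delta_{t,i}=\E\|\Delta^i_t\|^2,\qquad\gamma_{t,i}=\E\ip{g_{t,i}}{\Delta_t^i},\qquad J_{t,i}=\sum_{j\ne i}\E\|g_{t,i}^{(j)}-g_{t,i}\|^2,\qquad\sigma_{t,i}=\sigma_i(w_t).
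\]
Dropping the index $i$ means taking $i=i_t$ for SGD, and averaging over $i\in[n]$ for GD. Define $f_t$ from the functions $f(\cdot,z_i)$ in the same way. Let $\Phi_t=\sum_j\delta_{t,j}$.

Since $\frac12\E\|g^{(i)}_{t,i}-g_{t,i}\|^2\le\E\|g_{t,i}\|^2\le G^2$, Lemma~\ref{lem:corr} gives $\gamma_{t,i}\le\sqrt{\sigma_{t,i}(G^2+J_{t,i}/2)}$. By the AM--GM inequality, and Jensen's inequality in the case of GD,
\begin{equation}\label{eq:gamma}
\gamma_t\le G\sqrt{\sigma_t}+\beta\sigma_t+\frac{J_t}{8\beta}.
\end{equation}

\paragraph{The stability recursion.}
For $j\ne i$, the vectors $g_{t,i}^{(j)}$ and $g_{t,i}$ are gradients of the same smooth convex function. Co-coercivity and $\eta\le1/\beta$ give
\begin{equation}\label{eq:coco}
\|\Delta_t^j-\eta(g^{(j)}_{t,i}-g_{t,i})\|^2\le\|\Delta^j_t\|^2-\frac\eta\beta\|g^{(j)}_{t,i}-g_{t,i}\|^2 .
\end{equation}
For $j=i$, exchanging $z_i$ and $z'_i$ shows that $\E\ip{g^{(i)}_{t,i}}{\Delta^i_t}=-\gamma_{t,i}$. Hence
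\[
\E\|\Delta_t^i-\eta(g^{(i)}_{t,i}-g_{t,i})\|^2\le\delta_{t,i}+4\eta\gamma_{t,i}+2\eta^2G^2 .
\]
We sum over $j$ and use that projections are non-expansive. For GD we also average over $i$, using convexity of the squared norm. With \eqref{eq:gamma}, this yields
\[
\Phi_{t+1}\le\Phi_t-\frac\eta\beta J_t+4\eta\gamma_t+2\eta^2G^2\le\Phi_t-\frac\eta{2\beta}J_t+4\eta b_t,
\]
where $b_t=G\sqrt{\sigma_t}+\beta\sigma_t+\eta G^2/2$. Let $B=\sum_{t\le T}b_t$. Since $\Phi_1=0$ and $\Phi_{T+1}\ge0$,
\begin{equation}\label{eq:budget}
\max_{t\le T}\Phi_t\le4\eta B,\qquad\sum_{t\le T}J_t\le8\beta B .
\end{equation}

\paragraph{From stability to risk.}
The point $w_t^{(i)}$ has the same law as $w_t$ and is independent of $z_i$. By smoothness,
\[
\E[F(w_t)-f(w_t,z_i)]=\E[f(w^{(i)}_t,z_i)-f(w_t,z_i)]\le\gamma_{t,i}+\frac\beta2\delta_{t,i}.
\]
By \eqref{eq:gamma} and \eqref{eq:budget}, the $\gamma_t$ sum to at most $2B$ over any subset of $[T]$. The standard regret bound for projected gradient steps gives
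\[
\sum_{t=T-\tau+1}^T\big(f_t(w_t)-f_t(w^\star)\big)\le\frac{D^2}{2\eta}+\frac{\eta G^2\tau}2\le\frac{D^2}{2\eta}+B .
\]
Since $\E f_t(w^\star)=F(w^\star)$ and $F$ is convex, we conclude that
\begin{equation}\label{eq:risk}
\tau\big(\E F(\wh)-F(w^\star)\big)\le\frac{D^2}{2\eta}+3B+\frac\beta2\sum_{t\le T}\delta_t .
\end{equation}

\paragraph{Averaging over the order.}
Let $\E'$ denote expectation over the indices. The numbers $\sigma_{t,i}$ and $\delta_{t,i}$ depend only on $i_1,\dots,i_{t-1}$, and $\sum_i\sigma_{t,i}\le D^2$. For GD and with-replacement SGD, this gives $\E'\sigma_t\le D^2/n$ and $\E'\delta_t=\E'\Phi_t/n$.

For multi-shuffle SGD, $i_t$ is conditionally uniform on the $m$ indices not yet used in the current epoch. So $\E'\sigma_t\le D^2/m$, where $m$ runs through $n,\dots,1$ in each epoch. Moreover, by \eqref{eq:coco}, $\delta_{t,i}$ does not increase at steps that do not use $i$. The sum of $\delta_t$ over an epoch is therefore at most the value of $\Phi$ at the start of that epoch.

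In all three cases, using \eqref{eq:budget}, $\sum_{m\le n}m^{-1/2}\le2\sqrt n$ and $\sum_{m\le n}m^{-1}\le\ln(en)$, we obtain
\[
\E'\sum_{t\le T}\delta_t\le\frac{4\eta T}{n}\,\E'B,\qquad
\E'B\le T\Big(\frac{2GD}{\sqrt n}+\frac{\beta D^2\ln(en)}n+\frac{\eta G^2}2\Big).
\]
Substituting these bounds into \eqref{eq:risk} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth-lower}}\label{app:lower}

Let $N=2n$ and let $\cA$ consist of all nonempty subsets of $[N]$. As in \citet{bl26}, one block of coordinates tracks the empirical distribution, and a link term pulls a second block toward $u_A$. We make the link smooth, and we add a clock that turns it on only after the first block has settled.

\begin{lemma}\label{lem:smooth-driver}
Let $n\ge24$, $\eta\le1/\sqrt n$ and $\eta T\ge10^4\sqrt n$. There are a number $r\le1$ with $r^2=\Omega(\min\{\eta T/n^{3/2},1\})$ and a convex, $1$-Lipschitz, $1$-smooth loss $h$ in dimension $O(n)$ such that, with probability at least $1-1/n$ over $S$, the loss $h$ is an $(r,r^2/2048)$-driver for GD and for multi-pass SGD with any permutations.
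\end{lemma}

\begin{proof}
Let $X_A=\{x\in\R^N:\ x(z)\ge1\text{ for }z\in A,\ x(z)=0\text{ for }z\notin A\}$. These sets are closed and convex, and any two are at distance at least $1$. The functions $\chi_A(x)=(1-9\dist^2(x,X_A))_+^2$ therefore have disjoint closed supports. On $X_A$ we have $\chi_A=1$ and $\nabla\chi_A=0$.

Fix two bounded $C^2$ functions $\theta,\psi:\R\to\R$ with bounded first and second derivatives. We require that $\theta(a)=a$ on $[-1,1]$, and that $\psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and equal to $1$ on $[\frac34,\infty)$. Define
\[
\Psi(x,c,y)=\psi(c)\sum_{A\in\cA}\chi_A(x)\,\theta(\ip{u_A}{y}).
\]
We have $\nabla\chi_A(x)=-36\,(1-9\dist^2(x,X_A))_+\,(x-\Pi_{X_A}x)$. So each factor is bounded and has a bounded Lipschitz gradient, with absolute constants. As the supports are disjoint, $\nabla\Psi$ is $L$-Lipschitz for an absolute constant $L$. Let $\nu=1/\max\{1,L,\|\psi'\|_\infty\}$, and put
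\[
\kappa=\frac1{12},\quad\mu=\frac1{\sqrt n},\quad\lambda=\frac8{\eta T},\quad\Delta=\frac{\kappa e^{-6}}{\sqrt n},\quad R=\min\Big\{\frac14,\ \Delta\sqrt{\frac\mu\lambda}\Big\},\quad r=\nu R .
\]
Then $r$ has the claimed order. The loss is
\[
h((x,c,y),z)=-\kappa x(z)+\underbrace{\frac\mu2\|x\|^2+\frac\lambda2\big((c-R)^2+\|y\|^2\big)}_{Q}-\underbrace{\nu\lambda R^2\,\Psi\Big(\frac x\Delta,\frac cR,\frac yR\Big)}_{\Lambda}.
\]

\paragraph{Regularity.}
In the variables $(x/\Delta,c/R,y/R)$, the function $Q$ is $\lambda R^2$-strongly convex, because $\mu\Delta^2\ge\lambda R^2$. In the same variables, $\nabla\Lambda$ is $\lambda R^2$-Lipschitz. So $Q-\Lambda$ and $Q+\Lambda$ are both convex. It follows that $h$ and $2Q-h$ are convex, and hence $h$ is smooth with constant $2\max\{\mu,\lambda\}\le1/2$. Since $\|\nabla h(0,z)\|\le\kappa+\lambda R\le1/2$, the loss is $1$-Lipschitz on $W$.

For $\|y\|\le r$, setting $y$ to zero changes $h$ by at most $\frac\lambda2r^2+\nu\lambda Rr=\frac32\lambda r^2\le r^2/2048$. This is condition (ii) of Definition~\ref{def:driver}.

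\paragraph{The sample.}
Let $m(z)$ be the multiplicity of $z$ in $S$. Then $\|m\|^2=n+2Y$, where $Y$ counts the pairs of equal examples. The indicators of these pairs are pairwise independent, so $Y$ has mean and variance at most $n/4$. By Chebyshev's inequality, $\|m\|^2\le4n$ with probability at least $1-1/n$. Assume this event, and let $A$ be the set of training points.

\paragraph{The first block.}
Consider the recursion that $x$ would follow under SGD if the link term were absent:
\[
x_1=0,\qquad x_{t+1}=(1-\eta\mu)x_t+\eta\kappa\,e_{z_{i_t}}.
\]
We claim that $\|x_t\|\le1/2$ for all $t$, and that $x_t/\Delta\in X_A$ for all $t>T/16$.

Let $\alpha=\eta\mu n\le1$. A visit to an index at step $t'<t$ contributes to $x_t$ with weight $(1-\eta\mu)^{t-1-t'}$. Each index is visited once per epoch, so its total weight is at most $2+\sum_{k\ge1}e^{-k\alpha}\le3/\alpha$. Thus $0\le x_t(z)\le3\kappa\,m(z)/\sqrt n$. This gives $\|x_t\|\le1/2$, and $x_t(z)=0$ for $z\notin A$.

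Next let $k_0=\lceil1/\alpha\rceil$, so that $k_0n\le2\sqrt n/\eta\le T/16$. For $t>T/16$, each index was visited in each of the last $k_0$ complete epochs. These visits took place at most $(k_0+1)n\le3n/\alpha$ steps earlier, so each has weight at least $e^{-6}$. Hence $x_t(z)\ge\eta\kappa e^{-6}/\alpha=\Delta$ for $z\in A$.

For GD, the corresponding recursion gives $x_t=(1-(1-\eta\mu)^{t-1})\,\kappa m/\sqrt n$, and both claims follow directly.

\paragraph{The full trajectory.}
We show by induction that $x_t$ follows the recursion above, that $y_t=R\tilde a_tu_A$, and that $c_t=R\tilde c_t$, where $\tilde a_1=\tilde c_1=0$ and
\[
\tilde a_{t+1}=\Big(1-\frac8T\Big)\tilde a_t+\frac8T\,\nu\psi(\tilde c_t),\qquad
\tilde c_{t+1}=\Big(1-\frac8T\Big)\tilde c_t+\frac8T\big(1+\nu\psi'(\tilde c_t)\,\tilde a_t\big).
\]
For $t\le T/16$ we have $\tilde c_t\le8(t-1)/T<1/2$, so $\Lambda$ vanishes near the iterate. For $t>T/16$ we have $x_t/\Delta\in X_A$, so only the summand $A$ contributes to $\Lambda$, and $\nabla_x\Lambda=0$. In both cases a gradient step gives the stated recursions. They imply
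\[
0\le\tilde a_t\le\nu,\qquad1-e^{-8(t-1)/T}\le\tilde c_t\le2 .
\]
In particular $\|w_t\|^2\le1/4+5R^2<1$, so no projection occurs, and the induction is complete.

For $t\ge T/4+1$ we have $\tilde c_t\ge3/4$, and so $\psi(\tilde c_t)=1$. At least $T/8$ such steps precede any $t>T/2$. For these $t$ we get $\tilde a_t\ge\nu(1-e^{-1})\ge\nu/2$. At least half of the indices of any suffix exceed $T/2$, so every suffix average of $a_t=R\tilde a_t$ is at least $r/4$. This is condition (i) of Definition~\ref{def:driver}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth-lower}]
We again treat the three terms separately. The linear problem from Section~\ref{sec:proofs} gives the term $1/(\eta T)$.

The term $1/\sqrt n$ is the classical two-point bound. Let $f(w,z)=zw$ on $[-1,1]$, with $z\in\{\pm1\}$, $\E z=\pm\epsilon$ and $\epsilon=1/(4\sqrt n)$. The excess risk of $w$ is $\epsilon(1\pm w)$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$. So every algorithm has expected excess risk at least $\epsilon/2$ on one of the two problems.

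The term $\eta T/n^{3/2}$ is $O(1/n)$ unless $\eta T\ge10^4\sqrt n$. In that case take $f=h+\phi^2/2$, with $h$ from Lemma~\ref{lem:smooth-driver}. This loss is convex, $2$-Lipschitz and $2$-smooth. By Lemma~\ref{lem:driver}, with probability at least $1-1/n$ its excess risk is at least $r^2/2048=\Omega(\min\{\eta T/n^{3/2},1\})$. Excess risk is nonnegative, so the same order holds in expectation.
\end{proof}

\end{document}
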